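# Inference from Coarse Data: Dimension-Free Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A coarse sample from $\mathcal N(\mu^\star,I_d)$ is the cell of a partition that contains the sample. Kalavasis, Mehrotra, Zampetakis, Zhou and Zhu estimate $\mu^\star$ in polynomial time when the partition is convex and $\alpha$-information preserving and $\|\mu^\star\|\le D$. Their method needs at least $d$ samples, even if only one coordinate of $\mu^\star$ is wanted. We ask whether coarsening forces one to learn the whole mean in order to learn part of it, and show that it does not.

Under the same assumptions, and with the partition unknown, we give two polynomial-time algorithms whose sample complexity is independent of $d$. The first estimates any coordinate of $\mu^\star$ with the asymptotically optimal Cramér–Rao variance. The second converts $\widetilde O(N)\cdot\mathrm{poly}(D/\alpha\varepsilon)$ coarse samples into $N$ points that are jointly $\varepsilon$-close in total variation to independent draws from $\mathcal N(\mu^\star,I_d)$. Every procedure for uncoarsened Gaussian data therefore transfers to coarse data.

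Convexity is statistically necessary: if cells may be unions of two cubes, one coordinate can require $\Omega(\sqrt d)$ samples. A polynomial dependence on $D$ is also necessary for the conversion.

## 1 Introduction

Rounding, quantization and censoring replace a measurement by a set containing it. An analyst with such data often has a narrow question, such as the size of one effect or whether two populations differ. With exact Gaussian data, narrow questions are cheap. One coordinate of the mean costs $O(1/\varepsilon^2)$ samples in any dimension, because the other coordinates can be ignored.

Coarsening removes this option. If the observed set is a Voronoi cell or an oblique polytope, then the likely position of the hidden point along the first axis depends on every coordinate of the mean. The other $d-1$ coordinates become nuisance parameters, and they enter nonlinearly.

**Problem Setup.** An unknown partition $\mathcal P$ divides $\mathbb R^d$ into convex cells. Points are drawn independently from $\mathcal N(\mu^\star,I)$, and the learner sees only their cells. The learner knows that $\|\mu^\star\|\le D$, and that coarsening retains an $\alpha$ fraction of the total variation distance between the true Gaussian and each of its translates. We call the hidden points *fine samples*.

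**Prior Sample Complexity Results.** Fotakis, Kalavasis, Kontonis and Tzamos [FKKT21] showed that maximum likelihood recovers $\mu^\star$ to error $\varepsilon$ from $\widetilde O(d/(\alpha^2\varepsilon^2))$ coarse samples. Kalavasis, Mehrotra, Zampetakis, Zhou and Zhu [KMZ+26] characterized the identifiable convex partitions. They also gave a polynomial-time algorithm that uses $\widetilde O(dD^2/\alpha^4+d/(\alpha^4\varepsilon^2))$ samples. Neither guarantee applies with fewer than $d$ samples, which raises two questions.

- **Q1.** Can one coordinate of $\mu^\star$ be estimated from a number of coarse samples that is independent of $d$?
- **Q2.** Can coarse samples be turned back into fine samples without learning $\mu^\star$?

**Our Contributions.** We answer both questions affirmatively.

- **One Coordinate (Theorem 3.1).** We estimate $\langle v,\mu^\star\rangle$ at the Cramér–Rao rate, with a lower-order term that does not involve $d$.
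- **Fine Samples (Theorem 3.2).** For constant $D$, $\alpha$ and total variation error, $\widetilde O(N)$ coarse samples yield $N$ fine samples. This holds for every $N\ge1$ and every $d$.
- **Lower Bounds (Theorems 3.3 and 3.4).** Both answers become negative without convexity. With convexity, producing one fine sample can require $\Omega(D)$ coarse samples.

**Algorithmic Techniques.** With $n\ll d$ samples, a stochastic gradient has noise of norm $\sqrt{d/n}\gg1$. We make no attempt to reduce this noise. Instead, we run the EM algorithm so that each iterate equals the population iterate, plus *exactly Gaussian* noise, plus an error of dimension-free size. Stochastic localization lets us evaluate conditional means at such a noisy iterate with almost no bias.

### 1.1 Related Works

**Learning from Coarse Data.** The closest works are [FKKT21, KMZ+26]. Structured non-convex partitions are studied in [KMZ25]. For a finite label set, [FKKT21] answer statistical queries about fine labels using coarse labels, at a cost polynomial in the number of labels. Theorem 3.2 gives a Gaussian counterpart that produces the samples themselves.

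**Estimating Functionals.** Higher-order debiasing methods [KoL23, CK26] expand a functional around a pilot estimate of the whole parameter. Their remainders are powers of the pilot's error, whereas no consistent pilot exists in our regime. Kong and Valiant [KV18] estimate certain functionals of linear models from sublinearly many samples. Our final correction is the classical one-step estimator [vdV98].

**Reductions Between Experiments.** Q2 asks for a bound on a Le Cam deficiency [LeC64]. Lou, Bresler and Pananjady [LBP24, LBP25] construct efficient reductions between specified noise models. Here the source model is unknown and need not have product structure. Sample amplification [AGSV20] is another setting in which generating samples is easier than learning.

**Sources of Our Tools.** Stochastic localization is due to Eldan [Eld13], and bounding third moments through a Poincaré inequality is standard in that literature. Completing a martingale to a Gaussian by adding noise goes back to Maurey (see [Pis86, EL14]). Related martingale embeddings give high-dimensional central limit theorems [EMZ20]. We also use a control variate as in SVRG [JZ13], and we compare sample EM [DLR77] with population EM as in [BWY17].

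## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a random vector or matrix, $\|\cdot\|_{L^2}$ is the root mean square of the corresponding norm. The quadratic Wasserstein distance is $W_2$, and inside it we identify a random vector with its law. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal unless stated otherwise, and $\widetilde O(f)$ means $f\cdot\mathrm{polylog}(f)$.

For a convex set $P$ of positive volume, $\theta\in\mathbb R^d$ and $q\ge0$, let
$$\rho_{P,\theta,q}(dx)\ \propto\ \mathbf 1_P(x)\exp\Big(\langle\theta,x\rangle-\tfrac{1+q}{2}\|x\|^2\Big)\,dx .$$
This is a spherical Gaussian truncated to $P$. Its mean is $c_P(\theta,q)$ and its covariance is $C_P(\theta,q)$. We omit $q$ when it is $0$.

### 2.1 The Coarse Observations Model

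A *coarse sample* is the cell $P\in\mathcal P$ containing $x\sim\mathcal N(\mu^\star,I)$. Its law is $\mathcal N_{\mathcal P}(\mu^\star)$, and $\mathbb E_P$ denotes expectation under this law. We call $\mathcal P$ *convex* if its cells are convex and those of positive volume cover almost all of $\mathbb R^d$. Remark A.6 discusses flat cells. We always take $D\ge1$. A known point within distance $D$ of $\mu^\star$ can play the role of the origin.

**Definition 1 ($\alpha$-Information Preservation [FKKT21]).** For $\alpha\in(0,1]$, the partition is *$\alpha$-information preserving at $\mu^\star$* if, for every $\mu$,
$$d_{\rm TV}\big(\mathcal N_{\mathcal P}(\mu^\star),\mathcal N_{\mathcal P}(\mu)\big)\ \ge\ \alpha\, d_{\rm TV}\big(\mathcal N(\mu^\star,I),\mathcal N(\mu,I)\big).$$

The score of a coarse sample is $c_P(\mu^\star)-\mu^\star$. By the law of total variance, the Fisher information is
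$$J=\operatorname{Cov}\big(c_P(\mu^\star)\big)=I-\mathbb E_P\,C_P(\mu^\star).$$

**Model of Computation.** We count real arithmetic operations, Gaussian draws, symmetric eigendecompositions, and calls to an oracle that samples $\rho_{P,\theta,q}$ for an observed cell $P$ and $q\in[0,1]$. This is the analogue of the sampling oracle in [KMZ+26], which is implemented there by log-concave sampling. The sample bounds do not depend on this model.

## 3 Our Results

In Sections 3.1 and 3.2, $\mathcal P$ is convex and $\alpha$-information preserving at $\mu^\star$, and $\|\mu^\star\|\le D$. The algorithms are given $\alpha$ and $D$, but not $\mathcal P$.

### 3.1 Estimating One Coordinate

**Theorem 3.1 (Dimension-Free Efficient Estimation).** Let $v$ be a unit vector. Let $n\ge n_0$ be integers with $n_0\ge100K^4$, where $K=\lceil5\alpha^{-2}(D+\ln n_0)\rceil$. There is a $\mathrm{poly}(d,n)$-time algorithm that uses coarse samples $P_1,\dots,P_n$ and $n_0$ further coarse samples, and outputs $\widehat\psi$ with
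$$\widehat\psi-\langle v,\mu^\star\rangle=\frac1n\sum_{i=1}^n\big\langle J^{-1}v,\ c_{P_i}(\mu^\star)-\mu^\star\big\rangle+R,\qquad \mathbb E|R|=O\Big(\frac{D^2K^5}{\alpha^2n_0}\Big).$$
The summands are i.i.d. and centered, with variance $v^\top J^{-1}v\le 9/(4\alpha^2)$.

In particular, error $\varepsilon$ is achieved with probability $0.99$ from
$$O\Big(\frac{v^\top J^{-1}v}{\varepsilon^2}\Big)+\widetilde O\Big(\frac{D^7}{\alpha^{12}\,\varepsilon}\Big)$$
samples. For fixed $D$ and $\alpha$, the choice $n_0=\lceil n^{3/4}\rceil$ gives $\sqrt n\,\mathbb E|R|\to0$ uniformly over all dimensions and partitions. The estimator then attains the Cramér–Rao variance $v^\top J^{-1}v/n$. This variance is locally asymptotically minimax even when $d$ is fixed and the partition is known [vdV98, Chapter 8].

### 3.2 Converting Coarse Samples into Fine Samples

**Theorem 3.2 (Dimension-Free Conversion).** For every integer $N\ge1$ and $\varepsilon\in(0,1)$, there is an algorithm that uses
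$$n=O\Big(\frac{N}{\varepsilon^2}\cdot\frac{D^2\,(D+\ln(N/\varepsilon))^4}{\alpha^8}\Big)$$
coarse samples and $\mathrm{poly}(d,n)$ time. It outputs $N$ points whose joint law is within total variation distance $\varepsilon$ of $\mathcal N(\mu^\star,I)^{\otimes N}$.

**Applications.** Fix $D$ and $\alpha$. Apply Theorem 3.2 with total variation error $0.01$, and run the usual Gaussian procedure on its output. Each task below is then solved with probability $0.9$.

| Task | Coarse samples |
|---|---|
| Estimate $\mu^\star$ to $\ell_\infty$ error $\varepsilon$ | $\widetilde O(\varepsilon^{-2}\log d)$ |
| Estimate a $k$-sparse $\mu^\star$ to Euclidean error $\varepsilon$ | $\widetilde O(\varepsilon^{-2}k\log d)$ |
| Estimate the means under $\mathcal N(\mu^\star,I)$ of $M\ge2$ given $[0,1]$-valued functions, to error $\varepsilon$ | $\widetilde O(\varepsilon^{-2}\log M)$ |
| Test whether two means are equal or $\varepsilon$-far, each observed through its own unknown partition | $\widetilde O(\varepsilon^{-2}\sqrt d)$ |

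### 3.3 Lower Bounds

Both lower bounds hold for computationally unbounded learners that know the partition. Here $\alpha_0>0$ is a universal constant.

**Theorem 3.3 (Convexity Is Necessary).** For every $d\ge3$, there are a set $\mathcal M$ of means of norm $\sqrt2$ and a partition that is $\alpha_0$-information preserving at each of them, with the following properties. Up to a null set, every cell is a union of two unit cubes. Any estimator that satisfies $\Pr[|\widehat\psi-\mu_1^\star|<1]\ge2/3$ for all $\mu^\star\in\mathcal M$ uses more than $\sqrt{d-2}/4$ coarse samples.

In [FKKT21, KMZ+26], convexity is motivated by computational hardness. For our questions it also matters statistically.

**Theorem 3.4 (Polynomial Dependence on $D$ Is Necessary).** For every sufficiently large $D$, there are a dimension $d$, a set $\mathcal M$ of means of norm $D$, and a partition into finitely many convex polyhedra that is $\alpha_0$-information preserving at each of them, with the following property. Any procedure whose output is within total variation distance $1/4$ of $\mathcal N(\mu^\star,I)$ for all $\mu^\star\in\mathcal M$ uses $\Omega(D)$ coarse samples.

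## 4 Overview of Main Proofs

The population EM map and its iterates are
$$F(\nu)=\mathbb E_P\,c_P(\nu),\qquad \mu_0=0,\qquad \mu_{k+1}=F(\mu_k).$$
They converge to $\mu^\star$ at a dimension-free rate (Lemma A.2). We cannot estimate $\mu_k$, so we maintain a draw from approximately $\mathcal N(\mu_k,s_kI)$ instead. The variance $s_k$ is small, but $s_kd$ may be arbitrarily large.

### 4.1 EM with Gaussian Iterates

**Challenge and Idea I (Bias).** Given $y\sim\mathcal N(\nu,sI)$, the vector $c_P(y)$ is a poor substitute for $c_P(\nu)$. Even for an orthant, each coordinate has bias of order $s$, so the total bias has order $s\sqrt d$. We therefore feed $y$ into the cell gradually. For a standard Brownian bridge $(b_t)_{t\in[0,1]}$ in $\mathbb R^d$, we solve
$$\theta_t=ty+\sqrt s\,b_t+s\int_0^tc_P(\theta_r,sr)\,dr,\qquad c_{P,t}:=c_P(\theta_t,st),\quad C_{P,t}:=C_P(\theta_t,st). \tag{1}$$
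The driving path $ty+\sqrt s\,b_t$ equals $t\nu+\sqrt s\,B_t$ for a Brownian motion $B$. As a result, $\theta_1$ is within $O(s\|\nu\|)$ of a stochastic localization process started at the unknown point $\nu$. The conditional mean is a martingale along that process, and so has no bias. We obtain
$$c_{P,1}=c_P(\nu)+\sqrt s\int_0^1C_{P,t}\,dB_t+O(\sqrt s\,\|\nu\|)\quad\text{in }L^2 .$$

**Challenge and Idea II (Non-Gaussian Noise).** The stochastic integral is not Gaussian. However, its integrand is computable, and convexity makes it a contraction. Adding noise with the complementary covariance makes the sum exactly Gaussian.

**Challenge and Idea III (Sampling the Cells).** An average of $c_P(\nu)$ over $m$ cells has non-Gaussian fluctuations of size up to $\sqrt{d/m}$. We write $c_P(\nu)=c_P(0)+(c_P(\nu)-c_P(0))$. The second part has norm at most $\|\nu\|$, so its average concentrates in every dimension. For the first part, we draw a point from $\rho_{P,0,0}$ in each cell. This point can be coupled within distance $D$ of the hidden sample, in $L^2$, and the hidden samples are exactly Gaussian.

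> **Algorithm 1.** The parameters are integers $K\ge1$ and $m\ge20K^3$. Set $y_0=0$. For $k=0,\dots,K-1$, run the following round with $y=y_k$ and $s=s_k:=2k/m$, using fresh randomness.
>
> 1. Draw $m$ coarse samples, and one point from $\rho_{P,0,0}$ for each sampled cell $P$. Let $\bar x^0$ be the average of these points.
> 2. Draw $m$ more coarse samples $P_1,\dots,P_m$ and one bridge $b$. Solve (1) for each $P_i$, with the same $y$, $s$ and $b$.
> 3. Set $A_t=\frac1m\sum_iC_{P_i,t}$ and $\Sigma=s\big(I-\int_0^1A_t^2\,dt\big)+\frac1mI$.
> 4. Draw $g\sim\mathcal N(0,I)$ and set $y_{k+1}=\bar x^0+\frac1m\sum_i(c_{P_i,1}-c_{P_i,0})+\Sigma^{1/2}g$.

**Proposition 4.1.** Let $\mathcal P$ be any convex partition, and let $\|\mu^\star\|\le D$. A discretization of Algorithm 1 uses $2Km$ coarse samples and $\mathrm{poly}(d,m)$ time, and its output satisfies
$$W_2\Big(y_K,\ \mathcal N\big(\mu_K,\tfrac{2K}{m}I\big)\Big)\le\frac{30DK^{3/2}}{\sqrt m}.$$

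### 4.2 From Gaussian Iterates to the Main Theorems

Adding Gaussian noise turns this Wasserstein bound into a total variation bound, which gives Theorem 3.2. For Theorem 3.1, we apply a one-step correction to $\langle v,y_K\rangle$. The matrix $J$ cannot be learned, but its action on any fixed vector can. That is enough to approximate $J^{-1}v$ by a Neumann series.

## 5 Conclusion

For convex, information-preserving partitions and a bounded mean, the cost of coarsening does not grow with the dimension. Several quantitative questions remain. Our bounds on the cost of one fine sample are $\Omega(D)$ and $O(D^6)$. We do not know whether estimating one coordinate requires any dependence on $D$. Finally, [KMZ+26] can use an $\ell_\infty$ bound on the mean, while our guarantees need a Euclidean one. It is open whether $\mathrm{polylog}(d)$ coarse samples per fine sample suffice under an $\ell_\infty$ bound.

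## A Proof of Proposition 4.1 (EM with Gaussian Iterates)

### A.1 Truncated Gaussians and Population EM

We use two classical inequalities. Suppose that $\rho$ has density $e^{-V}$ on a convex set, where $V(x)-\|x\|^2/2$ is convex. Then:

- $\operatorname{Var}_\rho f\le\mathbb E_\rho\|\nabla f\|^2$ for smooth $f$ (the Poincaré inequality [BL76]);
- $W_2(\rho',\rho)^2\le2\,\mathrm{KL}(\rho'\|\rho)$ for every probability measure $\rho'$ (the transport inequality [BL00]).

Both apply to every $\rho_{P,\theta,q}$. When the cell is fixed, we drop the subscript $P$.

**Lemma A.1 (Regularity).** For every convex $P$ of positive volume and every $q\ge0$:

(a) $\nabla_\theta c=C$ and $0\preceq C\preceq I$. In particular, $c$ is $1$-Lipschitz in $\theta$.

(b) $\|C(\theta,q)-C(\theta',q)\|_F\le2\|\theta-\theta'\|$.

(c) If $\bar c=c(\theta,q)$ and $0\le r\le\frac12$, then
$$\|c(\theta+r\bar c,q+r)-\bar c\|\le2r\sqrt d,\qquad\|C(\theta+r\bar c,q+r)-C(\theta,q)\|_F\le4r\sqrt d.$$

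(d) $W_2(\rho_{P,\theta,0},\rho_{P,0,0})\le\|\theta\|$.

*Proof.* The identity in (a) follows by differentiation. The upper bound on $C$ is the Poincaré inequality for linear functions.

Next, consider a curve $\rho_r\propto e^{rf}\rho$ within our family, with mean $c_r$ and covariance $C_r$. Let $\kappa_r^2=\mathbb E_{\rho_r}\|\nabla f\|^2$. For a vector $u$ and a symmetric matrix $H$,
$$\langle u,\dot c_r\rangle=\operatorname{Cov}_{\rho_r}\big(\langle u,x\rangle,f\big),\qquad \operatorname{tr}(H\dot C_r)=\operatorname{Cov}_{\rho_r}\big((x-c_r)^\top H(x-c_r),f\big).$$
By the Poincaré inequality, the quadratic form has variance at most $4\operatorname{tr}(HC_rH)\le4\|H\|_F^2$, and $f$ has variance at most $\kappa_r^2$. Cauchy–Schwarz gives $\|\dot c_r\|\le\kappa_r$ and $\|\dot C_r\|_F\le2\kappa_r$.

Taking $f=\langle\theta'-\theta,x\rangle$ proves (b). For (c), take $f=-\|x-\bar c\|^2/2$. Then $\kappa_r\le\sqrt d+\|c_r-\bar c\|$, so Grönwall's inequality gives $\kappa_r\le e^r\sqrt d\le2\sqrt d$.

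For (d), combine the transport inequality with
$$\mathrm{KL}(\rho_{P,\theta,0}\|\rho_{P,0,0})=\int_0^1t\,\theta^\top C(t\theta)\,\theta\,dt\le\tfrac12\|\theta\|^2.\qquad\blacksquare$$

The growth bound in the next proof follows the Pinsker argument of [KMZ+26].

**Lemma A.2 (Population EM).** For every convex partition, $\|\mu_k\|\le2D$ for all $k$. If the partition is $\alpha$-information preserving at $\mu^\star$, then $J\succeq\frac49\alpha^2I$. Moreover, for $\eta\in(0,1]$,
$$\|\mu_K-\mu^\star\|\le\eta\quad\text{whenever}\quad K\ge5\alpha^{-2}\big(D+\ln(1/\eta)\big).$$

*Proof.* Let $\mathcal L(\nu)=\mathrm{KL}(\mathcal N_{\mathcal P}(\mu^\star)\|\mathcal N_{\mathcal P}(\nu))$. Then $\nabla\mathcal L(\nu)=\nu-F(\nu)$ and $\nabla^2\mathcal L(\nu)=I-\mathbb E_PC_P(\nu)$. Differentiation under the expectation is justified by Lemma A.1(a) and the integrability of $c_P(\mu^\star)$.

Thus $\mathcal L$ is convex and $1$-smooth, and it attains its minimum $0$ at $\mu^\star$. Such a function satisfies $\langle\nabla\mathcal L(\nu),\nu-\mu^\star\rangle\ge\mathcal L(\nu)+\frac12\|\nabla\mathcal L(\nu)\|^2$ [Nes04, Theorem 2.1.5]. With $r=\|\nu-\mu^\star\|$, this gives
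$$\|F(\nu)-\mu^\star\|^2\le r^2-2\mathcal L(\nu).\tag{2}$$
Hence $\|\mu_k-\mu^\star\|\le D$, which proves the first claim.

For $r\le1$, the two fine Gaussians have total variation distance $2\Phi(r/2)-1\ge r/3$. Information preservation and Pinsker's inequality give $\mathcal L(\nu)\ge\frac29\alpha^2r^2$. Consequently $J=\nabla^2\mathcal L(\mu^\star)\succeq\frac49\alpha^2I$. By convexity, $\mathcal L(\nu)\ge\frac29\alpha^2r$ for $r\ge1$.

Now (2) yields $\|F(\nu)-\mu^\star\|\le r-\frac29\alpha^2\min(r,1)$. The distance is at most $1$ after $\lceil\frac92\alpha^{-2}(D-1)\rceil$ steps. It is at most $\eta$ after $\lceil\frac92\alpha^{-2}\ln(1/\eta)\rceil$ more. ∎

### A.2 Conditional Means at a Noisy Point

By Lemma A.1(a), equation (1) has a unique solution for each continuous path $b$.

**Lemma A.3 (Comparison with Stochastic Localization).** Fix a cell $P$, a vector $\nu$ and $s\in[0,\frac1{10}]$. Let $y=\nu+\sqrt s\,G+\zeta$, where $G\sim\mathcal N(0,I)$ and the pair $(G,\zeta)$ is independent of $b$. Then $B_t=tG+b_t$ is a standard Brownian motion. Define the $B$-adapted processes
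$$\theta'_t=\nu+\sqrt s\,B_t+s\int_0^tc(\theta'_r,sr)\,dr,\qquad c'_t=c(\theta'_t,st),\qquad C'_t=C(\theta'_t,st).$$
They satisfy the following.

(a) $\sup_t\|\theta_t-\theta'_t\|\le e^s(\|\nu\|+\|\zeta\|)$ and $\|\theta_1-\theta'_1-\zeta\|\le se^s(\|\nu\|+\|\zeta\|)$.

(b) $c'_1=c(\nu)+\sqrt s\int_0^1C'_t\,dB_t$.

(c) $\|(C'_t-C(\nu))u\|_{L^2}\le3\sqrt s\,\|u\|$ for every fixed vector $u$ and $t\in[0,1]$.

(d) If $\zeta=0$, then $\theta$ is also $B$-adapted, and
$$\Big\|c_{P,1}-c(\nu)-\sqrt s\int_0^1C_{P,t}\,dB_t\Big\|_{L^2}\le3\sqrt s\,\|\nu\|.$$

*Proof.* The process $B$ is centered and Gaussian, with the covariance of Brownian motion. Subtracting the equations for $\theta$ and $\theta'$ gives
$$\theta_t-\theta'_t=t\zeta-(1-t)\nu+s\int_0^t(c_{P,r}-c'_r)\,dr.$$
Since $c$ is $1$-Lipschitz, Grönwall's inequality proves the first bound in (a). Setting $t=1$ then proves the second.

The normalizing constant $Z(\theta,q)$ of $\rho_{P,\theta,q}$ satisfies $\partial_qZ=-\frac12\Delta Z$, and $c=\nabla\log Z$. Hence $\partial_q\log Z=-\frac12(\Delta\log Z+\|c\|^2)$. Differentiating once and twice in $\theta$ gives
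$$\partial_qc+\tfrac12\Delta c+Cc=0,\qquad \partial_qC+\tfrac12\Delta C+\sum_ac_a\,\partial_aC=-C^2 .$$
By Itô's formula,
$$dc'_t=\sqrt s\,C'_t\,dB_t,\qquad dC'_t=\sqrt s\sum_a\partial_aC(\theta'_t,st)\,dB^a_t-s\,(C'_t)^2\,dt.$$
The first identity is (b).

The tensor $\nabla C=\nabla^3\log Z$ is symmetric. So Lemma A.1(b) gives $\sum_a\|(\partial_aC)u\|^2=\|\partial_uC\|_F^2\le4\|u\|^2$. By Itô's isometry, the left side of (c) is at most $(2\sqrt s+s)\|u\|$.

If $\zeta=0$, the driving path in (1) is $t\nu+\sqrt sB_t$, so $\theta$ is adapted. By (b), the vector in (d) equals
$$(c_{P,1}-c'_1)+\sqrt s\int_0^1(C'_t-C_{P,t})\,dB_t.$$
By (a), Lemma A.1(a,b) and Itô's isometry, its $L^2$ norm is at most $(s+2\sqrt s)e^s\|\nu\|\le3\sqrt s\,\|\nu\|$. ∎

### A.3 One Round

Let $\mathsf R_s(y)$ denote the output of one exact round of Algorithm 1 on input $y$. Throughout, $s\le2K/m\le\frac1{10}$. Since $0\preceq A_t\preceq I$, we have $\Sigma\succeq I/m$.

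**Lemma A.4 (Accuracy and Stability).**

(a) If $y\sim\mathcal N(\nu,sI)$ and $\|\nu\|\le2D$, then
$$W_2\big(\mathsf R_s(y),\ \mathcal N(F(\nu),(s+\tfrac2m)I)\big)\le12D\sqrt{K/m}.$$

(b) For random inputs $y$ and $\tilde y$, we have $W_2(\mathsf R_s(y),\mathsf R_s(\tilde y))\le e^{1/(2K)}\,W_2(y,\tilde y)$.

*Proof of (a).* We first treat Step 1. Given its cell $P$, couple each drawn point $x_i^0$ optimally with a point $x_i\sim\rho_{P,\mu^\star,0}$, independently over $i$. Unconditionally, the $x_i$ are i.i.d. $\mathcal N(\mu^\star,I)$. The differences $x_i^0-x_i$ are i.i.d. with mean $F(0)-\mu^\star$, and Lemma A.1(d) bounds their $L^2$ norm by $D$. Writing $\bar x$ for the average of the $x_i$, we get
$$\bar x^0=F(0)+(\bar x-\mu^\star)+E_1,\qquad\|E_1\|_{L^2}\le D/\sqrt m.$$

In Step 2, the vectors $c_{P_i}(\nu)-c_{P_i}(0)$ are i.i.d., with mean $F(\nu)-F(0)$ and norm at most $\|\nu\|$. Also $c_{P_i,0}=c_{P_i}(0)$. Applying Lemma A.3(d) conditionally on the cells gives
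$$\frac1m\sum_i(c_{P_i,1}-c_{P_i,0})=F(\nu)-F(0)+\sqrt s\int_0^1A_t\,dB_t+E_2,\qquad\|E_2\|_{L^2}\le\Big(\frac1{\sqrt m}+3\sqrt s\Big)\|\nu\|.$$

Let $U=\sqrt s\int_0^1A_t\,dB_t+\Sigma^{1/2}g$. Fix $\xi\in\mathbb R^d$, condition on the cells, and put $M_t=\sqrt s\int_0^t\langle A_r\xi,dB_r\rangle$. Then $\xi^\top\Sigma\xi=(s+\frac1m)\|\xi\|^2-\langle M\rangle_1$. Integrating out $g$ gives
$$\mathbb E\,e^{\mathrm i\langle\xi,U\rangle}=e^{-(s+1/m)\|\xi\|^2/2}\ \mathbb E\,e^{\mathrm iM_1+\langle M\rangle_1/2}=e^{-(s+1/m)\|\xi\|^2/2}.$$
The last step holds because $e^{\mathrm iM_t+\langle M\rangle_t/2}$ is a bounded local martingale. So $U\sim\mathcal N(0,(s+\frac1m)I)$, and $U$ is independent of $\bar x-\mu^\star\sim\mathcal N(0,I/m)$.

The output is $F(\nu)+(\bar x-\mu^\star)+U+E_1+E_2$. Finally,
$$\|E_1+E_2\|_{L^2}\le(3+6\sqrt{2K})\,D/\sqrt m\le12D\sqrt{K/m}.$$

*Proof of (b).* Suppose that $\Sigma,\tilde\Sigma\succeq I/m$. Take eigenvectors $u$ of $\Sigma$ and $\tilde u$ of $\tilde\Sigma$, with eigenvalues $a$ and $\tilde a$. Then
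$$u^\top(\Sigma-\tilde\Sigma)\tilde u=(\sqrt a+\sqrt{\tilde a})\,u^\top(\Sigma^{1/2}-\tilde\Sigma^{1/2})\tilde u.$$
Summing squares over two orthonormal eigenbases gives $\|\Sigma^{1/2}-\tilde\Sigma^{1/2}\|_F\le\frac{\sqrt m}2\|\Sigma-\tilde\Sigma\|_F$. If the two matrices are formed as in Step 3 from paths $0\preceq A_t,\tilde A_t\preceq I$, it follows that
$$\|\Sigma^{1/2}-\tilde\Sigma^{1/2}\|_F\le s\sqrt m\int_0^1\|A_t-\tilde A_t\|_F\,dt.\tag{3}$$

Run the round on fixed inputs $y$ and $\tilde y$ with the same randomness. By Grönwall's inequality, the solutions of (1) differ by at most $e^s\|y-\tilde y\|$. The same bound holds for the vectors $c_{P_i,1}$, and twice this bound holds for $\|A_t-\tilde A_t\|_F$.

The vector $g$ is centered and independent of everything else. By (3), the mean squared distance between the outputs is therefore at most $e^{2s}(1+4ms^2)\|y-\tilde y\|^2$. The Lipschitz factor is at most
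$$\exp(s+2ms^2)\le\exp(10K^2/m)\le e^{1/(2K)}.$$
Integrating over an optimal coupling of the inputs finishes the proof. ∎

### A.4 Discretization

**Lemma A.5.** Fix $P$, $y$, $s\le\frac1{10}$ and an integer $T\ge1$. From the values of $b$ at multiples of $1/T$, one can compute step functions $\hat c_t$ and $0\preceq\hat C_t\preceq I$ in $\mathrm{poly}(d,T)$ time such that
$$\sup_{t\in[0,1]}\Big(\|\hat c_t-c_{P,t}\|_{L^2}+\|\hat C_t-C_{P,t}\|_{L^2}\Big)=O(\beta),\qquad\beta:=\frac{d+\|y\|}{\sqrt T}.$$

*Proof.* Put $Y_t=ty+\sqrt s\,b_t$ and $\hat\theta_t=Y_t+s\int_0^t\hat c_r\,dr$. At each grid time $\tau\in\{0,\frac1T,\dots,1\}$, use fresh samples from $\rho_{P,\hat\theta_\tau,s\tau}$ as follows.

- Let $\hat c_\tau$ be the average of $T$ samples.
- Average $zz^\top$ over $T$ independent pairs of samples $(x,x')$, where $z=(x-x')/\sqrt2$. Clip the eigenvalues to $[0,1]$ to obtain $\hat C_\tau$.

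Keep both values until the next grid time.

Let $\bar c$ and $\bar C$ be the exact mean and covariance at $(\hat\theta_\tau,s\tau)$. Then $\|\hat c_\tau-\bar c\|_{L^2}\le\sqrt{d/T}$. The Poincaré inequality for the pair $(x,x')$ gives $\operatorname{Var}(z_az_{a'})\le4$. Clipping is the Frobenius projection onto a convex set containing $\bar C$, so $\|\hat C_\tau-\bar C\|_{L^2}\le2d/\sqrt T$.

For $t\in[\tau,\tau+\frac1T)$ and $r=s(t-\tau)$, we have
$$\hat\theta_t=(\hat\theta_\tau+r\bar c)+(Y_t-Y_\tau)+r(\hat c_\tau-\bar c).$$
The last two terms are $O(\beta)$ in $L^2$. By Lemma A.1(a–c), both $\hat c_t-c(\hat\theta_t,st)$ and $\hat C_t-C(\hat\theta_t,st)$ are $O(\beta)$ in $L^2$. Comparing with (1) gives
$$\|\hat\theta_t-\theta_t\|_{L^2}\le O(\beta)+s\int_0^t\|\hat\theta_r-\theta_r\|_{L^2}\,dr.$$
Grönwall's inequality and Lemma A.1(a,b) complete the proof. ∎

### A.5 Putting It Together

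*Proof of Proposition 4.1.* Run Algorithm 1 with the approximations of Lemma A.5, and let $\omega_k=W_2(y_k,\mathcal N(\mu_k,s_kI))$. Then $\omega_0=0$, and $\|y_k\|_{L^2}\le2D+\sqrt d+\omega_k$.

Since $s\sqrt m\le1$, Lemma A.5 and (3) show that discretization changes the output of round $k$ by $O((d+\|y_k\|_{L^2})/\sqrt T)$ in $L^2$. Take $T$ to be a sufficiently large constant multiple of $d^2m$. The change is then at most $D/\sqrt m+\omega_k/(10K)$.

By Lemma A.2, we may apply Lemma A.4 with $\nu=\mu_k$. The triangle inequality gives
$$\omega_{k+1}\le e^{0.6/K}\omega_k+13D\sqrt{K/m}.$$
Therefore $\omega_K\le13e^{0.6}DK^{3/2}/\sqrt m\le30DK^{3/2}/\sqrt m$. ∎

**Remark A.6.** The upper bounds use only one structural property of the observations. Given an observation, the hidden point has the Gaussian density restricted to an observed convex set, with respect to volume in that set's affine hull. They therefore also cover independent mixtures of convex partitions, and the ReLU partition of [FKKT21].

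## B Proofs of Theorems 3.1 and 3.2 (Upper Bounds)

### B.1 Estimating One Coordinate

Set
$$m=\Big\lfloor\frac{n_0}{5K}\Big\rfloor\ge20K^3,\qquad s=\frac{2K}m,\qquad\delta=\frac{31DK^{3/2}}{\sqrt m},\qquad\lambda=\frac49\alpha^2.$$
Each of $D\sqrt s$, $m^{-1/2}$ and $n^{-1/2}$ is at most $\delta$. By Proposition 4.1 and Lemma A.2 with $\eta=1/n_0$, an output $y$ of Algorithm 1 can be coupled so that
$$y=\mu^\star+\sqrt s\,G+\zeta,\qquad G\sim\mathcal N(0,I),\qquad\|\zeta\|_{L^2}\le\delta.\tag{4}$$
We apply Lemma A.3 with $\nu=\mu^\star$. We first assume that (1) is solved exactly in the two steps below.

**Step I (Approximating $J^{-1}v$).** Let $\Gamma=I-J$ and $w=J^{-1}v$. Lemma A.2 gives $0\preceq\Gamma\preceq(1-\lambda)I$. Hence $w=\sum_{k\ge0}\Gamma^kv$ and $\|w\|\le1/\lambda$.

Run Algorithm 1 once. Using its output, a fresh bridge and $m$ fresh cells, solve (1), and let $\widehat\Gamma$ be the average of the matrices $C_{P,1}$. For every fixed vector $u$,
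$$\|(\widehat\Gamma-\Gamma)u\|_{L^2}=O(\delta)\,\|u\|.\tag{5}$$
To see this, first replace $C_{P,1}$ by $C'_1$, using Lemmas A.3(a) and A.1(b). Then replace $C'_1$ by $C_P(\mu^\star)$, using Lemma A.3(c). What remains is an average of $m$ i.i.d. vectors with mean $\Gamma u$ and norm at most $\|u\|$.

Define $\widehat w=\sum_{k<K}\widehat\Gamma^kv$. Since $0\preceq\widehat\Gamma\preceq I$, we have $\|\widehat w\|\le K$. In the identity
$$\widehat\Gamma^kv-\Gamma^kv=\sum_{j<k}\widehat\Gamma^{k-1-j}(\widehat\Gamma-\Gamma)\Gamma^jv,$$
the vectors $\Gamma^jv$ are deterministic. So (5) bounds the sum by $O(\delta/\lambda)$ in $L^2$. The omitted tail of the series for $w$ has norm at most $e^{-\lambda K}/\lambda\le\delta/\lambda$. Thus
$$\|\widehat w-w\|_{L^2}=O(K\delta/\lambda).\tag{6}$$

**Step II (One-Step Correction).** Let $y$ be the output of a second, independent run of Algorithm 1, coupled as in (4). So far we have used $4Km+m\le n_0$ samples. Solve (1) with this $y$, a fresh bridge and the cells $P_1,\dots,P_n$. Output
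$$\widehat\psi=\langle v,y\rangle+\Big\langle\widehat w,\ \frac1n\sum_ic_{P_i,1}-y\Big\rangle.$$

Let $c'_{i,t}$ and $C'_{i,t}$ be the processes of Lemma A.3 for $P_i$. Put
$$A'_t=\frac1n\sum_iC'_{i,t},\qquad S=\frac1n\sum_i\big(c_{P_i}(\mu^\star)-\mu^\star\big).$$
Taylor's theorem, with Lemmas A.1(a,b) and A.3(a), gives
$$\|c_{P_i,1}-c'_{i,1}-C'_{i,1}\zeta\|\le\|\zeta\|^2+se^s(D+\|\zeta\|).$$
Combining this with Lemma A.3(b) and $G=B_1$, we obtain
$$\frac1n\sum_ic_{P_i,1}-y=S-\sqrt s\int_0^1(I-A'_t)\,dB_t-(I-A'_1)\zeta+E,\qquad\mathbb E\|E\|=O(\delta^2).\tag{7}$$
Set $u_t=v-(I-A'_t)\widehat w$. The remainder $R=\widehat\psi-\langle v,\mu^\star\rangle-\langle w,S\rangle$ is then
$$R=\langle\widehat w-w,S\rangle+\sqrt s\int_0^1\langle u_t,dB_t\rangle+\langle u_1,\zeta\rangle+\langle\widehat w,E\rangle.$$

Since $v=(I-\Gamma)w$, we have $u_t=(A'_t-\Gamma)w-(I-A'_t)(\widehat w-w)$. As in (5), Lemma A.3(c) and averaging over cells give $\|(A'_t-\Gamma)w\|_{L^2}=O(\delta/\lambda)$. With (6), this yields $\|u_t\|_{L^2}=O(K\delta/\lambda)$.

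Each of the four terms of $R$ is now $O(K\delta^2/\lambda)$ in $L^1$:

1. The vector $S$ is centered, is independent of $\widehat w$, and has covariance $J/n\preceq\delta^2I$.
2. Conditionally on $\widehat w$ and the cells, $B$ is a Brownian motion and $u_t$ is adapted to it. Apply Itô's isometry and $\sqrt s\le\delta$.
3. Apply Cauchy–Schwarz and (4).
4. Use $\|\widehat w\|\le K$ and (7).

Finally, $K\delta^2/\lambda=O(D^2K^5/(\alpha^2n_0))$. The summands of $\langle w,S\rangle$ have variance $w^\top Jw=v^\top J^{-1}v\le1/\lambda$.

It remains to discretize Steps I and II by Lemma A.5. A perturbation of $\widehat\Gamma$ that preserves $0\preceq\widehat\Gamma\preceq I$ changes $\widehat w$ by at most $K^2$ times its norm. The vector in (7) is independent of this perturbation and has expected norm $\mathrm{poly}(d,n_0)$. Perturbations of the vectors $c_{P_i,1}$ are multiplied by at most $K$. So $\widehat\psi$ changes by $\mathrm{poly}(d,n_0)/\sqrt T$ in $L^1$, which is at most $1/n_0$ for some $T=\mathrm{poly}(d,n_0)$. This proves Theorem 3.1. ∎

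### B.2 Producing Fine Samples

Run Algorithm 1 with
$$K=\big\lceil5\alpha^{-2}\big(D+\ln(2\sqrt N/\varepsilon)\big)\big\rceil,\qquad m=\big\lceil3600\,D^2K^3N/\varepsilon^2\big\rceil.$$
Then $s=2K/m\le1/(2N)$. Proposition 4.1 and Lemma A.2 give $W_2(y_K,\mathcal N(\mu^\star,sI))\le\varepsilon/\sqrt N$.

Add independent $\mathcal N(0,(\frac1N-s)I)$ noise to $y_K$, and call the result $\bar y$. Joint convexity of the KL divergence, applied over an optimal coupling, gives
$$\mathrm{KL}\big(\mathrm{Law}(\bar y)\,\big\|\,\mathcal N(\mu^\star,I/N)\big)\le\frac{\varepsilon^2/N}{2(1/N-s)}\le\varepsilon^2.$$

Draw independent $g_1,\dots,g_N\sim\mathcal N(0,I)$ with average $\bar g$, and output the points $\bar y+g_i-\bar g$. This map sends $\mathcal N(\mu^\star,I/N)$ to $\mathcal N(\mu^\star,I)^{\otimes N}$. Pinsker's inequality and data processing bound the total variation error by $\varepsilon$. The number of coarse samples is $2Km$, which proves Theorem 3.2. ∎

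## C Proofs of Theorems 3.3 and 3.4 (Lower Bounds)

### C.1 From Fisher Information to Information Preservation

**Lemma C.1.** A convex partition with $J\succeq\lambda I$ at $\mu^\star$ is $(\lambda^3/48)$-information preserving at $\mu^\star$.

*Proof.* Fix a unit vector $u$ and $t>0$. Let $S=\langle u,c_P(\mu^\star)-\mu^\star\rangle$, and let $S_-$ be its negative part. Let $f_t(P)$ be the ratio of the masses of $P$ under the means $\mu^\star+tu$ and $\mu^\star$. By Lemma A.1(a), $\log f_t(P)$ is concave in $t$, so $f_t(P)\le e^{tS}$. The coarse total variation distance therefore satisfies
$$\mathbb E_P(1-f_t)_+\ge\mathbb E(1-e^{-tS_-})\ge\tfrac12\min(1,t)\,\mathbb E\min(1,S_-).$$

We have $\mathbb ES=0$ and $\lambda\le\mathbb ES^2\le1$. Jensen's inequality gives $\mathbb ES^4\le3$. By Hölder's inequality, $\mathbb ES_-=\frac12\mathbb E|S|\ge\lambda^{3/2}/(2\sqrt3)$. By Cauchy–Schwarz,
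$$(\mathbb ES_-)^2\le\mathbb E\min(1,S_-)\cdot\mathbb E[S_-\max(1,S_-)]\le2\,\mathbb E\min(1,S_-).$$
So the coarse distance is at least $\frac{\lambda^3}{48}\min(1,t)$. The fine distance is at most $\min(1,t)$. ∎

We also use two elementary facts. Refining a partition can only increase $J$. The sign of a Gaussian coordinate with mean in $[-1,1]$ has Fisher information at least $1/5$ about that mean.

### C.2 Non-Convex Cells

*Proof of Theorem 3.3.* Write points as $(x_1,x_2,z)$, with $z\in\mathbb R^k$ and $k=d-2$. For $x_2\neq0$, define the involution
$$\iota(x_1,x_2,z)=(-x_1,\ x_2,\ \operatorname{sgn}(x_2)\,z).$$
It permutes the open cubes $Q$ of the integer grid. The cells are the sets $Q\cup\iota(Q)$, together with singletons on the remaining null set. Let
$$\mathcal M=\big\{(\sigma,0,u):\ \sigma\in\{\pm1\},\ u\in\{\pm k^{-1/2}\}^k\big\}.$$

**Information preservation.** Let $\mu^\star=(\sigma,0,u)\in\mathcal M$ and $\mu=(a_1,a_2,u')$. Let $\Delta$ be the total variation distance between their coarse laws. It suffices to show that $\|\mu-\mu^\star\|=O(\Delta)$ whenever $\Delta$ is below a small universal constant. Each of the following events is determined by the cell.

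- The event $\{x_2>0\}$ gives $|\Phi(a_2)-\frac12|\le\Delta$. Hence $|a_2|=O(\Delta)$.
- The probability of $\{|x_1|<1\}$ is strictly decreasing in $|a_1|$, with nonzero derivative at $1$. Hence $\big||a_1|-1\big|=O(\Delta)$.
- The events $\{x_2>0,\ z\in E\}$, for unions of orthants $E$, show that the sign patterns of $\mathcal N(u,I)$ and $\mathcal N(u',I)$ are within total variation distance $4\Delta$. Lemma C.1, applied to the orthant partition, gives $\|u-u'\|=O(\Delta)$.

Thus $\mu$ is within $O(\Delta)$ of $(\sigma,0,u)$ or of $(-\sigma,0,u)$. The statistic
$$\mathbf 1\{x_2<0\}\,\operatorname{sgn}(x_1)\sum_ju_j\operatorname{sgn}(z_j)$$
is also determined by the cell. Its expectations under these two means have opposite signs and absolute value at least $\frac12(2\Phi(1)-1)^2$. Its second moment is at most $2$ under both. By Cauchy–Schwarz, the two coarse laws are at total variation distance $\Omega(1)$. For small $\Delta$, the triangle inequality therefore rules out $\mu$ being within $O(\Delta)$ of $(-\sigma,0,u)$.

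**Indistinguishability.** Draw $u$ uniformly, and let $n\le\sqrt k/4$. The $\chi^2$ divergence of the resulting law of the $n$ hidden vectors $z$ from $\mathcal N(0,I)^{\otimes n}$ is
$$\cosh(n/k)^k-1\le e^{n^2/(2k)}-1\le e^{1/32}-1.$$
So, for each $\sigma$, the law of the data is within total variation distance $0.09$ of its law under the mean $(\sigma,0,0)$.

The map $\iota$ preserves cells and carries $\mathcal N((1,0,0),I)$ to $\mathcal N((-1,0,0),I)$. These two means thus have the same coarse law. It follows that a uniformly random $\sigma$ can be guessed with probability at most $0.59<2/3$. An estimate with error less than $1$ would reveal $\sigma$. ∎

### C.3 Dependence on $D$

*Proof of Theorem 3.4.* We construct a block with two means at distance $D$. The Fisher information is bounded below at both, but their coarse KL divergence is only $O(D)$, compared with $D^2/2$ for fine samples. We then hide one shifted block among many.

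**One block.** Let $D\ge5$ and $k=\lfloor1/(4\bar\Phi(D))\rfloor$. A block has coordinates $(x,z_1,\dots,z_k)$. The observation reveals:

- which of $x<0$, $0\le x\le2D$ and $x>2D$ holds;
- the sign of every $z_l$;
- when $0\le x\le2D$, the set of indices $l$ with $z_l>D+1-x/D$, which we call *marked*.

Every cell is a convex polyhedron. Put $p(x)=\bar\Phi(D+1-x/D)$. The Gaussian hazard rate at $t\ge0$ lies in $[t,t+1]$. Hence
$$\tfrac12\le(\ln p)'\le2\ \text{ on }[0,2D],\qquad\tfrac18\le kp(D)\le\tfrac14.\tag{8}$$
The two means are $0$ and $De_1$, where $e_1$ is the direction of $x$.

**Fisher information.** At the mean $0$, all signs are observed, so $J\succeq I/5$.

At the mean $De_1$, let $\mathcal E$ be the event that $x>2D$ or that some index is marked. The function $\pi(x)=\Pr[\mathcal E\mid x]$ is nondecreasing. By (8), $\pi(D)\le\frac14$ and $\pi(D+5)\ge1-\exp(-e^{5/2}/8)\ge\frac34$. Since $\mathcal E$ is determined by the cell, Cauchy–Schwarz gives
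$$\|J^{1/2}e_1\|\ge\operatorname{Cov}(\mathbf 1_{\mathcal E},x)=\mathbb E\big[(\pi(x)-\pi(D))(x-D)\big]\ge\tfrac52\bar\Phi(5)=:\kappa.$$
For a vector $(a,u)$, the bound $J\preceq I$ gives $\|J^{1/2}(a,u)\|\ge\kappa|a|-\|u\|$. The signs of $z$ give $\|J^{1/2}(a,u)\|\ge\|u\|/\sqrt5$. So $J\succeq\lambda_0I$ at both means, for a universal constant $\lambda_0>0$.

**Divergence.** We bound the KL divergence of the coarse law at $De_1$ from the coarse law at $0$. Outcomes with $x<0$ have likelihood ratio at most $1$. Outcomes with $x>2D$ contribute at most $\bar\Phi(D)\ln(1/\bar\Phi(2D))=O(1)$.

Now fix an outcome with $0\le x\le2D$ and $j$ marked indices. Its conditional probability given $x$ is at most $2^{j-k}p(2D)^j$. For $x\in[0,D]$, this conditional probability is at least
$$2^{j-k}(1-2p(D))^kp(0)^j\ge2^{j-k-1}p(0)^j.$$
Under the mean $0$, the interval $[0,D]$ has probability at least $\frac14$. By (8), the likelihood ratio is therefore at most $8e^{4Dj}$. Under the mean $De_1$, the expected number of marked indices is at most $kp(D)\,\mathbb E\,e^{2|x-D|}=O(1)$. The divergence is thus $O(D)$.

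**Many blocks.** Take the product of $M=\lfloor e^{D^2/16}\rfloor$ blocks. Let $\mu^{(i)}$ equal $De_1$ in block $i$ and $0$ elsewhere, and let $\mathcal M$ consist of these $M$ means. At each of them, $J$ is block diagonal and satisfies $J\succeq\lambda_0I$. Lemma C.1 gives information preservation with a universal constant.

Given one fine sample, thresholding the $x$-coordinates at $D/2$ identifies $i$, except with probability at most $M\bar\Phi(D/2)\le e^{-D^2/16}\le\frac14$. A procedure as in the theorem therefore identifies a uniformly random $i$ with probability at least $\frac12$.

The mutual information between $i$ and $n$ coarse samples is at most $n\max_i\mathrm{KL}(\mathcal N_{\mathcal P}(\mu^{(i)})\|\mathcal N_{\mathcal P}(0))=O(nD)$. By Fano's inequality, it is at least $\frac12\ln M-\ln2=\Omega(D^2)$ for large $D$. Hence $n=\Omega(D)$. ∎
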